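\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Rk}{\mathbf{R}_{\mathtt{key}}}
\newcommand{\Rl}{\mathbf{R}^{L}_{\mathtt{key}}}
\newcommand{\Rt}{\mathbf{R}_{\mathtt{key(2)}}}
\newcommand{\Rs}{\mathbf{R}_{\mathtt{sec}}}
\newcommand{\Rstr}{\mathbf{R}^{\mathrm{str}}_{\mathtt{key}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\mathrm{cut}}

\begin{document}

\title{Positive Key-Capacity in Network Coding:\\
Mixing, Non-Linearity, and PSPACE-Hardness}
\author{Claude}
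\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em key-dissemination}, the terminals of a noiseless acyclic network must
agree, with zero error, on a uniform key that is a function of independent
source randomness and is hidden from an eavesdropper. Langberg and Effros showed
that decoding the key directly can beat {\em 2-stage} decoding, in which source
bits are recovered first, by a factor that grows with the network. They asked
whether non-linear mixing of the sources also helps when there is no
eavesdropper. We prove that it does not. With an eavesdropper, we show that the
factor is infinite on a seven-node network, and that non-linear codes can have
positive rate where all linear codes have rate zero. For arbitrary wiretap sets,
we characterize the networks of positive capacity for 2-stage codes, for binary
linear codes, and for general codes under strong secrecy (vanishing leakage).
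The first two criteria are decidable in polynomial time, and the third is
PSPACE-complete. Under perfect secrecy, we prove that deciding whether the
key-capacity is positive is PSPACE-hard, even with unit capacities and a single
wiretap set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Users who need a common secret key do not care which function of the available
randomness the key is. Langberg and Effros \cite{LE22} formalized this freedom
for noiseless networks as the {\em key-dissemination} problem, later called
{\em key-cast}. Several sources generate independent random bits, network nodes
code over what they receive, and all terminals must output the same uniform key
$K$. An eavesdropper who observes any one of a given list of edge sets must
learn nothing about $K$.

The value of this freedom is measured in \cite{LE22} against a 2-stage decoder,
which first recovers a common collection of source bits and then computes the
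key from them. For each integer $\alpha>1$, a network with $\alpha+1$ sources is
given there on which unrestricted decoding is better by a factor of at least
$\alpha$.

We show that mixing can decide whether a key can be shared at all. For this
reason, most of our attention goes to the boundary between zero and positive
capacity. For 2-stage codes and for linear codes, the boundary is described by
linear algebra. For general codes, locating it is as hard as any problem
solvable in polynomial space.

\subsection{Related work}
\label{sec:related}

The closest work is \cite{LE22}, together with its journal version \cite{LE24}.
Besides the gap above, \cite{LE22} proves that key-dissemination and secure
multicast have the same capacity when there is one source, and the same
{\em linear} capacity when there is no eavesdropper. The second statement is
left open for general codes, and we know of no later resolution. Positive rate
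against an eavesdropper who controls one node is studied in \cite{LE24b}, which
gives a combinatorial characterization. Several keys and several eavesdropping
nodes are treated in \cite{LE23,SL26}. Our criteria allow arbitrary wiretap
sets, and our separations use wiretap sets whose edges enter different nodes.

Secure multicast is well understood when one node generates all randomness, all
edges have unit capacity, and any $z$ of them may be tapped \cite{CY02}. In more
general settings, computing its capacity is NP-hard \cite{CHK13}, and is as hard
as multiple-unicast network coding \cite{CG14,HHLK18}. The latter hardness is
transferred to key-capacity in \cite{LE22}. These results concern the value of
the capacity, whereas ours concerns its positivity. Likewise, linear network
codes are known to fall short of capacity \cite{DFZ05}. In our example they
achieve no positive rate.

We borrow several ideas. The non-secure converse splits the entropy of the key
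among the sources by the chain rule, as Csisz\'ar and Narayan do for secret-key
agreement \cite{CN04}. Achievability under strong secrecy uses privacy
amplification \cite{BBR88}. The hardness proof uses group presentations of the
kind that arise from linear system games, and a gadget of Slofstra \cite{Slo19}
that encodes conjugation. Its two stacks follow Mihailova's encoding of a word
problem in a product of two free groups \cite{Mih58}.
Claim~\ref{cl:local} is in the spirit of Zielonka's asynchronous automata
\cite{Zie87} and of the tree embeddings of Kim and Koberda \cite{KK15}. Its
proof combines the cycle relations of Varchenko and Gelfand \cite{VG87} with the
composition rule for rooted trees of Butcher \cite{But72}.

\subsection{Main questions and results}
\label{sec:questions}

We take up the two questions of \cite{LE22} in the following form.

\begin{question}
\label{q:mix}
{\bf When is mixing needed?} {\em Does mixing help without an eavesdropper? With
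one, can a network support a key only through mixing, or only through non-linear
mixing?}
\end{question}

\begin{question}
\label{q:pos}
{\bf Which networks support a key?} {\em Can the instances of positive capacity
be characterized, and can they be recognized efficiently?}
\end{question}

Our answers are summarized here and stated formally in
Section~\ref{sec:results}.

\subsubsection{Non-secure case}
Without an eavesdropper, the key-capacity equals the multi-source multicast
sum-capacity for general codes. Above that rate, the probability of agreement
decays exponentially (Theorem~\ref{thm:open}). This settles the question left
open in \cite{LE22}.

\subsubsection{General case, positive rate}
To each wiretap set we attach a binary subspace and a graph. The subspaces
determine whether the 2-stage and linear capacities are positive. The graphs
determine whether the capacity under strong secrecy is positive, and they give a
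necessary condition under perfect secrecy (Theorem~\ref{thm:pos}).

\subsubsection{General case, mixing}
A network with three sources and two terminals has key-capacity $1$ and 2-stage
capacity $0$, and neither fewer sources nor fewer terminals suffice. A network
with six sources has key-capacity at least $1/2$ and linear capacity $0$
(Theorem~\ref{thm:gap}).

\subsubsection{General case, complexity}
In the model of \cite{LE22}, with zero error and perfect secrecy, it is
PSPACE-hard to decide whether the key-capacity is positive. This holds even for
instances whose linear and 2-stage capacities vanish, so it is also PSPACE-hard
to decide whether mixing helps (Theorem~\ref{thm:hard} and
Corollary~\ref{cor:hard}).

\section{Model}
\label{sec:model}

We use the model of \cite{LE22}. Logarithms are binary, and $[k]=\{1,\dots,k\}$.
\vspace{2mm}

\noindent{\bf Instances:}
An instance $\cI=(G,S,D,\cB)$ consists of a directed acyclic graph $G=(V,E)$
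with capacities $c_e>0$, nonempty sets $S,D\subseteq V$ of sources and
terminals, and a list $\cB$ of wiretap sets $\beta\subseteq E$. We always
include $\emptyset$ in $\cB$, which imposes no constraint.
\vspace{2mm}

\noindent{\bf Codes:}
Each source $s$ uses a finite string $m_s$ of independent uniform bits, of any
length. We write $m=(m_s)_{s\in S}$. The {\em view} $X_v$ of node $v$ consists
of the messages on its incoming edges, together with $m_v$ if $v\in S$. At
blocklength $n$, the message $X_e$ on $e=(u,v)$ is a function of $X_u$ that
takes at most $2^{c_en}$ values. Let $X_\beta=(X_e)_{e\in\beta}$.
\vspace{2mm}

\noindent{\bf Feasibility:}
Rate $R$ is feasible at blocklength $n$ if some code and some function $K$ of
$m$ satisfy:
\begin{itemize}
\item {\bf Rate:} $K$ is uniform and $H(K)\ge Rn$.
\item {\bf Decoding:} $K$ is a function of $X_d$ for each $d\in D$.
\item {\bf Secrecy:} $I(K;X_\beta)=0$ for each $\beta\in\cB$.
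\end{itemize}
The code is {\em linear} if its encoders and decoders are $\F$-linear. It is
{\em 2-stage} if there is a collection $M$ of source bits that every terminal
decodes and that determines $K$. It is a {\em secure-multicast} code if $K$ is
itself a collection of source bits.

\begin{definition}[Capacities]
The key-capacity $\Rk(\cI)$ is the supremum of the rates that are feasible at
infinitely many blocklengths. Restricting to linear, 2-stage, or
secure-multicast codes gives $\Rl(\cI)$, $\Rt(\cI)$, and $\Rs(\cI)$. The
{\em strong-secrecy} capacity $\Rstr(\cI)$ keeps the rate and decoding
conditions, and requires only that $\max_{\beta}I(K;X_\beta)\to0$ along the
sequence of codes.
\end{definition}

Thus $\Rs\le\Rt\le\Rk\le\Rstr$ and $\Rl\le\Rk$.

\section{Formal statement of results}
\label{sec:results}

For $A\subseteq S$ and $d\in D$, let $\cut(A,d)$ be the least total capacity of
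an edge set that meets every path from $A$ to $d$. It is $\infty$ if $d\in A$.
Let $R^*$ be the maximum of $\sum_sR_s$ over all $R_s\ge0$ with
\begin{equation}
\label{eq:lp}
\sum_{s\in A}R_s\le\cut(A,d)\qquad(A\subseteq S,\ d\in D).
\end{equation}

\begin{theorem}[Non-secure case]
\label{thm:open}
If $\cB=\{\emptyset\}$, then
$$\Rk(\cI)=\Rl(\cI)=\Rs(\cI)=R^*.$$
Moreover, for any code of blocklength $n$ and any uniform function $K$ of $m$
with $H(K)\ge Rn$, the probability that all terminals output $K$ is at most
$2^{-n(R-R^*)/(|S|+1)}$.
\end{theorem}

Our criteria for positive rate use two objects, each defined for a fixed
$\beta\in\cB$ by induction along a topological order. Let $\zero,\one\in\F^S$ be
the constant vectors.
\vspace{2mm}

\noindent{\bf The subspace $N^\beta$:}
For a node $v$, let $N_v$ be the set of $\lambda\in\F^S$ that lie in $N_e$ for
every edge $e$ entering $v$ and, if $v\in S$, satisfy $\lambda_v=0$. For
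$e=(u,v)$, let $N_e=N_u$ if $e\notin\beta$, and $N_e=N_u+\{\zero,\one\}$ if
$e\in\beta$. Put $N^\beta=\sum_{d\in D}N_d$.
\vspace{2mm}

\noindent{\bf The graph $\Phi^\beta$:}
For $b\in\F^S$, let $Y_v(b)$ list $Y_e(b)$ for the edges $e$ entering $v$,
together with $b_v$ if $v\in S$. For $e=(u,v)$, let
$$
Y_e(b)=\begin{cases}
Y_u(\zero)&\text{if $e\in\beta$ and $Y_u(b)=Y_u(\one)$,}\\
Y_u(b)&\text{otherwise.}
\end{cases}
$$
In words, each source holds one bit and each node forwards all it knows, except
that a tapped edge does not distinguish $\zero$ from $\one$. The graph
$\Phi^\beta$ has vertex set $\F^S$. Vectors $b,b'$ are adjacent if
$Y_d(b)=Y_d(b')$ for some $d\in D$.

\begin{theorem}[Positive rate]
\label{thm:pos}
For every instance $\cI$:
\begin{itemize}
\item[(a)] $\Rt(\cI)>0$ if and only if, for each $\beta\in\cB$, some source $s$
has $\lambda_s=0$ for all $\lambda\in N^\beta$.
\item[(b)] $\Rl(\cI)>0$ if and only if $\one\notin N^\beta$ for each
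$\beta\in\cB$.
\item[(c)] $\Rstr(\cI)>0$ if and only if $\zero$ and $\one$ lie in different
components of $\Phi^\beta$ for each $\beta\in\cB$.
\end{itemize}
Conditions (a) and (b) can be tested in polynomial time, and (c) in polynomial
space.
\end{theorem}

Our examples and our reduction use one family of networks.
\vspace{2mm}

\noindent{\bf Block instances:}
Let $\cH$ be a family of nonempty subsets of $S$, called {\em blocks}. For each
$B\in\cH$, the instance $\cI(\cH)$ has a relay $u_B$, a terminal $d_B$, edges
$(s,u_B)$ for $s\in B$, edges $(s,d_B)$ for $s\in S\setminus B$, and the edge
$(u_B,d_B)$. All capacities are $1$. The only nonempty wiretap set is
$\beta=\{(u_B,d_B):B\in\cH\}$.

\begin{theorem}[Mixing can be indispensable]
\label{thm:gap}
\mbox{}
\begin{itemize}
\item[(a)] Some block instance with three sources and two terminals has
$\Rk=\Rl=1$ and $\Rt=0$. No instance with at most two sources, or with one
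terminal, has $\Rk>0=\Rt$.
\item[(b)] Some block instance with six sources and four terminals has
$\Rk\ge1/2$ and $\Rl=\Rt=0$.
\end{itemize}
\end{theorem}

\begin{theorem}[Positive rate is hard]
\label{thm:hard}
It is PSPACE-hard to distinguish block instances with $\Rk>0$ from block
instances with $\Rstr=0$, even under the promise that $\Rl=\Rt=0$.
\end{theorem}

Together with Theorem~\ref{thm:pos}(c), this immediately gives the following.

\begin{corollary}
\label{cor:hard}
Deciding whether $\Rstr>0$ is PSPACE-complete. Deciding each of $\Rk>0$,
$\Rk>\Rt$, and $\Rk>\Rl$ is PSPACE-hard. Unless $\mathrm{P}=\mathrm{PSPACE}$, no
polynomial-time algorithm approximates $\Rk$ within any multiplicative factor,
even one that depends on the instance size.
\end{corollary}

\section{Proofs}
\label{sec:proofs}

We begin with an outline. For Theorem~\ref{thm:open}, the chain rule turns any
key into a feasible point of \eqref{eq:lp}. For Theorem~\ref{thm:pos}, we take
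two source realizations that the eavesdropper confuses and examine their
hybrids. A path in $\Phi^\beta$ is a sequence of hybrids along which the key
cannot change. Theorem~\ref{thm:gap} follows from these criteria and two
explicit codes. For Theorem~\ref{thm:hard}, we build a block instance from a
group presentation with a distinguished generator. A derivation of the
triviality of this generator in small space gives a path from $\zero$ to $\one$.
A finite $2$-group in which the generator is central and nontrivial gives a
perfectly secure code.

One observation is used repeatedly. Suppose that all terminals compute a bit
$K$, and that for each $\beta$ some permutation of the source realizations
preserves $X_\beta$ and complements $K$. Then $K$ is uniform and independent of
each $X_\beta$. Since all capacities are positive, the messages fit into some
blocklength, and independent repetition gives a positive rate.

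\subsection*{{\bf Proof of Theorem~\ref{thm:open}:} Without an eavesdropper, the
key-capacity is $R^*$, with an exponential strong converse.}

\begin{IEEEproof}
The multi-source multicast theorem \cite{KM03,Ho06} states that, if integer
rates and capacities satisfy \eqref{eq:lp}, then a linear code over any
sufficiently large field delivers $R_s$ symbols from each source $s$ to all
terminals. Scaling, rounding, and using a field of characteristic $2$, we get
$\Rs,\Rl\ge R^*$. It remains to prove the bound on the success probability,
which implies $\Rk\le R^*$.

Suppose that all terminals output $K$ with probability $2^{-\eta}>0$. All
entropies below are taken under the distribution conditioned on this event. Then
$m$ is uniform on a set of density $2^{-\eta}$, and each key has probability at
most $2^{\eta-Rn}$. Hence
$$H(m)=\sum_s|m_s|-\eta,\qquad H(K)\ge Rn-\eta.$$
Order the sources and put $r_s=I(K;m_s\mid m_{<s})$, so that $\sum_sr_s=H(K)$.
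For $A\subseteq S$, we have
\begin{align*}
\sum_{s\in A}H(m_s\mid m_{<s})&\le\sum_{s\in A}|m_s|
 \le H(m_A\mid m_{S\setminus A})+\eta,\\
\sum_{s\in A}H(m_s\mid m_{<s},K)&\ge H(m_A\mid m_{S\setminus A},K).
\end{align*}
The output of $d$ is determined by $m_{S\setminus A}$ and the messages on any
cut between $A$ and $d$. Subtracting the two lines therefore gives
$$\sum_{s\in A}r_s\le H(K\mid m_{S\setminus A})+\eta\le n\,\cut(A,d)+\eta.$$
Apply this to $\{s\in A:r_s>\eta\}$. It shows that the numbers
$R_s=\max(r_s-\eta,0)/n$ satisfy \eqref{eq:lp}. Consequently
$Rn-\eta\le\sum_sr_s\le nR^*+|S|\eta$, which is the required bound.
\end{IEEEproof}

\subsection*{{\bf Proof of Theorem~\ref{thm:pos}:} The subspaces $N^\beta$ and
the graphs $\Phi^\beta$ determine whether $\Rt$, $\Rl$, and $\Rstr$ are
positive.}

Fix a code, a set $\beta$, and realizations $m^{\zero},m^{\one}$ with
$X_\beta(m^{\zero})=X_\beta(m^{\one})$. For $b\in\F^S$, the {\em hybrid} $m^b$
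agrees with $m^{\zero}$ at the sources with $b_s=0$, and with $m^{\one}$ at the
others.

\begin{claim}
\label{cl:hybrid}
For every node or edge $x$:
\begin{itemize}
\item[(i)] If $Y_x(b)=Y_x(b')$, then $X_x(m^b)=X_x(m^{b'})$.
\item[(ii)] If $\lambda\in N_x$ and $c\in\{\zero,\one\}$, then
$Y_x(\lambda+c)=Y_x(c)$.
\end{itemize}
\end{claim}

\begin{IEEEproof}
We use induction in topological order. The steps for nodes and untapped edges
are immediate, so let $e=(u,v)\in\beta$.

For (i), either $Y_u(b)=Y_u(b')$, and induction applies, or
$\{Y_u(b),Y_u(b')\}=\{Y_u(\zero),Y_u(\one)\}$. In the second case, induction
shows that the two messages are $X_e(m^{\zero})$ and $X_e(m^{\one})$. These are
equal because $e\in\beta$.

For (ii), write $\lambda=\lambda'+c'$ with $\lambda'\in N_u$ and $c'$ constant.
Then $Y_u(\lambda+c)=Y_u(c'+c)$. Since $Y_e(\zero)=Y_e(\one)$, we get
$Y_e(\lambda+c)=Y_e(c'+c)=Y_e(c)$.
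\end{IEEEproof}

\noindent{\bf Converses.}
Suppose that the relevant condition fails for $\beta$. We show that
$K(m^{\zero})=K(m^{\one})$ for every pair as above. Then $K$ is a function of
$X_\beta$, so $I(K;X_\beta)=H(K)$ and the capacity is zero.

(a) For each source $s$, there are $d\in D$ and $\lambda\in N_d$ with
$\lambda_s=1$. By Claim~\ref{cl:hybrid}, terminal $d$ has the same view on
$m^\lambda$ and on $m^{\zero}$, so it decodes the same $M$. Hence the bits of
$M$ generated at $s$ agree in $m^{\zero}$ and $m^{\one}$. This holds for all
$s$, and $M$ determines $K$.

(b) The map $b\mapsto K(m^b)-K(m^{\zero})$ is linear. By
Claim~\ref{cl:hybrid}, it vanishes on each $N_d$. It therefore vanishes at
$\one\in N^\beta$.

(c) By Claim~\ref{cl:hybrid}(i), $K(m^b)$ is constant on each component of
$\Phi^\beta$.
\vspace{2mm}

\noindent{\bf Achievability in (a) and (b).}
Fix $\beta$, and let each source draw one bit $b_s$. Each edge $e$ carries the
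coset $b+N_e$. This is possible because the inputs of a node $u$ determine
$b+N_u$, and $N_u\subseteq N_e$ for the edges $e$ leaving $u$. Choose a linear
functional $\ell_\beta$ that vanishes on $N^\beta$ and has $\ell_\beta(\one)=1$.
In case (a), take $\ell_\beta(b)=b_s$ for the source $s$ in the condition. Every
terminal can compute $\ell_\beta(b)$.

Run this scheme once for each $\beta$, with independent vectors $b^\beta$, and
let $K=\sum_\beta\ell_\beta(b^\beta)$. Adding $\one$ to $b^\beta$ preserves all
messages on $\beta$ and complements $K$. The code is linear, and in case (a) it
is 2-stage.
\vspace{2mm}

\noindent{\bf Achievability in (c).}
Some source has a path to every terminal. Otherwise, for each $s$ some $Y_d$
would not depend on $b_s$, and $\Phi^\beta$ would be connected.

Fix $\beta$, and consider the scheme in which $b$ is uniform and each edge $e$
carries $Y_e(b)$. This takes at most $|S|$ bits per edge. Let $\varphi(b)$ be
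the indicator of the component of $\one$ in $\Phi^\beta$. Every terminal can
compute $\varphi(b)$. The messages on $\beta$ are functions of $\psi(b)$, where
$\psi(b)$ is an erasure symbol if $b\in\{\zero,\one\}$ and equals $b$ otherwise.
An erasure has probability $p=2^{1-|S|}$, and given an erasure, $\varphi(b)$ is
uniform.

Repeat the scheme $t$ times to obtain $\varphi^\beta\in\F^t$. Let
$T\subseteq[t]$ be the set of erasures, and put $k=\lfloor pt/4\rfloor$. For a
uniformly random binary $k\times t$ matrix $A$, the columns indexed by $T$ fail
to span $\F^k$ with probability at most
$$\mathbb{E}\,2^{k-|T|}=2^k(1-p/2)^t\le2^{-pt/4}.$$
Fix an $A$ that meets this bound. Whenever those columns span $\F^k$, the vector
$A\varphi^\beta$ is uniform given the $t$ values of $\psi$.

Do this independently for each $\beta$. In addition, multicast an independent
uniform $U\in\F^k$ from a source that reaches all terminals. The key
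$K=U+\sum_\beta A\varphi^\beta$ is exactly uniform and is decoded without error.
Conditioning on $U$, on the runs for the other wiretap sets, and on the values
of $\psi$ in the runs for $\beta$, we obtain
$$I(K;X_\beta)\le k\,2^{-pt/4}\longrightarrow0.$$
Each edge carries at most $k+t|S||\cB|$ bits, so the rate stays bounded away
from zero.
\vspace{2mm}

\noindent{\bf Complexity.}
The spaces $N^\beta$ are found by Gaussian elimination. To test whether $b,b'$
are adjacent in $\Phi^\beta$, record at each node and edge $x$, in topological
order, which of $b,b',\zero,\one$ have equal values of $Y_x$. This takes
polynomial time. Connectivity is then decidable in polynomial space by Savitch's
theorem \cite{Sav70}. \hfill$\blacksquare$

\subsection*{{\bf Proof of Theorem~\ref{thm:gap}:} The key-capacity can be
positive while the 2-stage capacity, and even the linear capacity, is zero.}

Let $\one_B$ be the indicator vector of a block $B$. In a block instance, the
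definitions give $N_{d_B}=\{\zero,\one_B\}$, so $N^\beta$ is spanned by the
vectors $\one_B$. Two distinct vectors are adjacent in $\Phi^\beta$ exactly when
one arises from the other by {\em flipping} a block on which it is constant.

\begin{IEEEproof}
(a) Take $S=[3]$ and $\cH=\{\{1,2\},\{2,3\}\}$. The blocks cover $S$, so $\Rt=0$
by Theorem~\ref{thm:pos}(a). Let source $i$ send a bit $b_i$, and let the relays
send $b_1+b_2$ and $b_2+b_3$. Both terminals compute $K=b_1+b_2+b_3$.
Complementing all three bits preserves the tapped messages and complements $K$,
so $\Rl\ge1$. Each terminal has only one untapped incoming edge, so every code
has $H(K)=H(K\mid X_\beta)\le n$.

For minimality, suppose that the condition of Theorem~\ref{thm:pos}(a) fails for
$\beta$. We show that $\zero$ and $\one$ are connected in $\Phi^\beta$. By
Claim~\ref{cl:hybrid}(ii), this holds if some $N_d$ contains $\one$. If
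$|S|\le2$ and no $N_d$ contains $\one$, then $|S|=2$ and each of $(1,0)$ and
$(0,1)$ lies in some $N_d$. Then $(1,0)$ is adjacent to both $\zero$ and $\one$.
If $D=\{d\}$, then no source $s$ reaches $d$ by a path avoiding $\beta$, since
$N_d$ would then vanish at $s$. By induction, $\one\in N_v$ for every node $v$
that no source reaches by such a path. Hence $\one\in N_d$.

(b) Let the sources be $a_1,a_2,a_3,p_1,p_2,p_3$, and use the same names for
their bits. The blocks are $B_0=\{a_1,a_2,a_3\}$ and $B_i=\{p_i,a_j,a_k\}$,
where $\{i,j,k\}=[3]$. Over the integers,
\begin{equation}
\label{eq:span}
\one=\one_{B_1}+\one_{B_2}+\one_{B_3}-\one_{B_0}.
\end{equation}
Thus $\Rl=\Rt=0$ by Theorem~\ref{thm:pos}. Now put
$$Q=\sum_{i<j}a_ia_j+\sum_ia_i,\qquad K=p_1+p_2+p_3+Q.$$
Each source sends its bit. The relay of $B_0$ sends $Q$, and for $i\in[3]$ the
relay of $B_i$ sends the two bits
$$a_j+a_k\quad\text{and}\quad q_i=p_i+a_ja_k+a_j+a_k.$$
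Terminal $d_{B_0}$ computes $K$ from its definition, and $d_{B_i}$ computes
$K=q_i+p_j+p_k+a_i(a_j+a_k+1)$.

Consider the permutation that complements every $a_i$ and adds $a_j+a_k+1$ to
each $p_i$. It preserves $Q$, each $a_j+a_k$, and each $q_i$. It changes $K$ by
$\sum_i(a_j+a_k+1)=1$. So $K$ is a perfectly secret bit at blocklength $2$.
\end{IEEEproof}

\begin{remark}
The failure of linear codes in (b) does not depend on the field. Suppose that
the sources are uniform on finite abelian groups and the encoders are
homomorphisms. If $X_\beta(\delta)=0$, then adding the restriction of $\delta$
to a block $B$ never changes the view of $d_B$, and so never changes $K$. By
\eqref{eq:span}, adding $\delta$ does not change $K$ either. Hence $X_\beta$
determines $K$.
\end{remark}

\subsection*{{\bf Proof of Theorem~\ref{thm:hard}:} It is PSPACE-hard to
distinguish $\Rk>0$ from $\Rstr=0$.}

We reduce from {\em token jumping}. Its input is a graph and two independent
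sets $I_0,I_1$ of equal size. The question is whether $I_0$ can be turned into
$I_1$ by exchanging one vertex at a time, keeping the set independent
throughout. This problem is PSPACE-complete \cite{KMM12}. The reduction passes
from token jumping to presentations (Claim~\ref{cl:token}), then to gate systems
(Claim~\ref{cl:pres}), and then to block instances (Claim~\ref{cl:gate}). We
present these steps in reverse order.
\vspace{2mm}

\noindent{\bf Gate systems.}
A {\em gate system} has a finite set $J$ of variables and a list of gates
$(C,T,\epsilon)$. Here $C,T\subseteq J$ are disjoint, $C\ne\emptyset$, and
$\epsilon\in\{0,1\}$.

A {\em state} is a pair $(\nu,\xi)\in\{-1,0,1\}^J\times\{0,1\}$. {\em Firing} a
gate with sign $\sigma=\pm1$ adds $\sigma$ to $\nu_j$ for each $j\in C$, and
adds $\sigma\epsilon$ to $\xi$, over the integers. The firing is allowed if
$\nu$ vanishes on $T$ and the result is a state. It is undone by firing the same
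gate with sign $-\sigma$.

A {\em realization} of the system assigns to each $j$ a finite set $W_j$, a
group $\Pi_j$ of permutations of $W_j$, and a map $\theta_j:W\to\Pi_j$, where
$W=\prod_jW_j$. The sizes $|W_j|$ and $|\Pi_j|$ are powers of $2$. It also
includes a map $\kappa:W\to\F$. To {\em advance} $j$ at $y\in W$ is to replace
$y_j$ by $\theta_j(y)(y_j)$. For every gate $(C,T,\epsilon)$ we require that:
\begin{itemize}
\item for $j\in C$, $\theta_j(y)$ depends only on $y_T$;
\item at every $y$, advancing all $j\in C$ adds $\epsilon$ to $\kappa(y)$.
\end{itemize}

The block instance of a gate system has two sources $j^+,j^-$ for each $j\in J$,
and one more source $*$. Its blocks are the pairs $\{j^+,j^-\}$ and, for each
gate, the set
$$\{j^+:j\in C\}\cup\{j^+,j^-:j\in T\},$$
with $*$ added if $\epsilon=1$.

\begin{claim}
\label{cl:gate}
If some sequence of firings leads from $(0,0)$ to $(0,1)$, then this instance
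has $\Rstr=0$. If the system has a realization, then the instance has $\Rk>0$.
\end{claim}

\begin{IEEEproof}
Assign to a binary vector $b$ the state with $\nu_j=b_{j^+}-b_{j^-}$ and
$\xi=b_*$. Vectors with the same state are connected in $\Phi^\beta$ by flips of
pairs. Suppose that a gate can fire with sign $+1$. After flips of pairs, its
block is all-zero, and flipping that block performs the firing. Firings with
sign $-1$ are the reverse moves. The vectors $\zero$ and $\one$ have states
$(0,0)$ and $(0,1)$, so the first assertion follows from
Theorem~\ref{thm:pos}(c).

Now suppose that a realization is given. Source $j^+$ draws $\pi_j\in\Pi_j$,
source $j^-$ draws $\omega_j\in W_j$, and source $*$ draws $\xi\in\F$, all
uniformly. Each source sends its value on all its edges. Put
$$y_j=\pi_j(\omega_j),\qquad K=\xi+\kappa(y).$$
The relay of the pair $\{j^+,j^-\}$ sends $y_j$. Its terminal then knows $y$ and
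$\xi$, and hence $K$.

The relay of a gate knows $y_T$, and so it knows $\theta_j(y)$ for $j\in C$. It
sends $y_T$, together with the orbit of $((\pi_j)_{j\in C},\epsilon\xi)$ under
the permutation
$$\big((\pi_j)_{j\in C},\,x\big)\mapsto
\big((\theta_j(y)\pi_j)_{j\in C},\,x+\epsilon\big).$$
Its terminal receives all sources outside the block. From these, $y_T$, and any
one point of the orbit, it can evaluate the formula for $K$. One step along the
orbit advances all $j\in C$ and adds $\epsilon$ to $\xi$, which leaves
$\xi+\kappa(y)$ unchanged. So every point of the orbit gives the correct key.

For secrecy, note that $((\pi_j)_j,y,\xi)$ is a bijective reparametrization of
the source realizations. In these coordinates, consider the permutation
$$\big((\pi_j)_j,\,y,\,\xi\big)\mapsto
\big((\theta_j(y)\pi_j)_j,\,y,\,\xi+1\big).$$
It preserves $y$ and every transmitted orbit, and it complements $K$.
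\end{IEEEproof}

\noindent{\bf Computing in a $2$-group locally.}
The next claim supplies realizations. Its conclusion holds at {\em every} point
of the product $W$, which is what zero error and perfect secrecy require.

\begin{claim}
\label{cl:local}
Let $\Gamma$ be a finite $2$-group, let $J$ be the vertex set of a finite simple
graph, and let $g_j\in\Gamma$ for $j\in J$. Suppose that $g_j$ and $g_{j'}$
commute whenever $j,j'$ are non-adjacent. Then there are $W_j,\Pi_j,\theta_j$ as
above and a map $F:W\to\Gamma$ with two properties. First, $\theta_j(y)$ depends
only on the coordinates of the neighbors of $j$. Second, at every $y\in W$,
advancing $j$ replaces $F(y)$ by $g_jF(y)$.
\end{claim}

\begin{IEEEproof}
Put $\mu_j=g_j-1\in\F[\Gamma]$. The augmentation ideal of $\F[\Gamma]$ is
nilpotent \cite{Jen41}. Thus, for some $\Delta\ge1$, every product of more than
$\Delta$ factors $\mu_j$ is zero.

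A {\em pattern} is a rooted tree with at most $\Delta$ nodes, labeled by $J$, in
which the labels of a parent and its child are equal or adjacent. Each tree edge
is marked $<$ or $\le$, and $\le$ is allowed only between equal labels. For a
word $w=j_1\cdots j_t$ over $J$, call a map $\tau$ from labeled nodes to $[t]$ a
{\em placement} if $j_{\tau(a)}$ is the label of $a$ for each node $a$.
Placements need not be injective. Let $c_P(w)\in\F$ be the parity of the number
of placements of the pattern $P$ in which each child and its parent satisfy
$\tau(\text{child})<\tau(\text{parent})$ or
$\tau(\text{child})\le\tau(\text{parent})$, as marked. Put
$g(w)=g_{j_t}\cdots g_{j_1}$.

{\em Step 1: the values $c_P(w)$ determine $g(w)$.}
Expand $g(w)=(1+\mu_{j_t})\cdots(1+\mu_{j_1})$, and group the terms by the
number $k_j$ of factors $\mu_j$ that they contain. Fix such numbers, with
$1\le\sum_jk_j\le\Delta$. Form a graph on the nodes $(j,i)$, $i\in[k_j]$, in
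which $(j,i)$ has label $j$ and two nodes are joined if their labels are equal
or adjacent.

A placement $\tau$ orders these nodes by position. Ties occur only between equal
labels, and we break them by putting the larger index $i$ first. This order
induces an acyclic orientation $o(\tau)$ of the graph. For an acyclic
orientation $o$, let $\Psi(o)=0$ unless $(j,i)$ precedes $(j,i+1)$ for all $j$
and $i<k_j$. In the remaining case, let $\Psi(o)$ be the product of the elements
$\mu_j$ along a linear extension of $o$, with later nodes on the left. This is
well defined, because any two extensions differ by exchanges of consecutive
unjoined nodes, whose factors commute. By the rule for ties, the terms in our
group sum to $\sum_\tau\Psi(o(\tau))$.

Encode an orientation by one variable $h_e\in\F$ per edge. Every $\F$-valued
function of the orientation is a sum of monomials $\prod_{e\in E'}h_e$. Suppose
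that $E'$ contains a cycle. The indicator that this cycle is directed in a given
sense is a product of factors $h_e$ or $1+h_e$, and it vanishes on acyclic
orientations. On such orientations, the monomial is therefore a sum of monomials
of lower degree. Suppose instead that $E'$ is a forest, and root each of its
components, including isolated nodes. The monomial then differs by terms of
lower degree from the indicator that every child precedes its parent.

By induction on the degree, $\Psi$ is an $\F[\Gamma]$-linear combination of such
forest indicators. Summing one of them over all placements gives a product of
values $c_P(w)$, one for each component. The coefficients do not depend on $w$,
which completes Step 1. In particular, comparing with the empty word shows that
$g(w)=1$ if all $c_P(w)$ vanish.

{\em Step 2: the registers.}
Let $W_j$ have one binary coordinate $y_P$ for each pattern $P$ with root label
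$j$. To advance $j$, process these patterns in order of increasing size, and add
to $y_P$ the product of $y_{P'}$ over the subtrees $P'$ at the children of the
root. Use the old value of $y_{P'}$ if its edge is marked $<$, and the updated
value if it is marked $\le$. An empty product is $1$.

Let $\Pi_j$ be the group of all maps of $W_j$ that add to each coordinate a
function of the coordinates of smaller patterns. Its order is a power of $2$.
The update just described is an element of $\Pi_j$ determined by the coordinates
of the neighbors of $j$. This defines $\theta_j$.

Start at any $y\in W$ and advance the letters of $w$ in order. The coordinate
$P$ of the result is
\begin{equation}
\label{eq:butcher}
\sum_Uc_U(w)\prod_{P'}y_{P'}.
\end{equation}
Here $U$ ranges over the sets of nodes of $P$ that are closed under taking
parents, $P'$ ranges over the components of $P-U$, and $c_\emptyset=1$. To see
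this, note that the final coordinate is $y_P$ plus one product for each
occurrence of the root label in $w$. Substituting \eqref{eq:butcher} for the
child subtrees, at the corresponding prefixes of $w$, proves the formula by
induction on the size of $P$.

{\em Step 3: the map $F$.}
Expression \eqref{eq:butcher} equals $y_P+c_P(w)$ plus terms that contain
$c_U(w)$ for a smaller pattern $U$. So if $w$ returns some point $y$ to itself,
then all $c_P(w)$ vanish, by induction on size. By Step 1, $g(w)=1$.

The advances are permutations of the finite set $W$. Choose a base point in each
orbit of the group that they generate. Put $F(y)=g(w)$ for any word $w$ that
leads from the base point to $y$. If $w$ and $w'$ both do so, and $w''$ leads
back, then $g(w'')g(w)=1=g(w'')g(w')$. Thus $F$ is well defined, and it has the
required property.
\end{IEEEproof}

\noindent{\bf Presentations.}
A {\em triangular presentation} has a finite set $\Lambda$ of generators. Its
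relators are the words $uu$, for all $u\in\Lambda$, and some words $uvw$ with
$u,v,w\in\Lambda$. In any group that satisfies the relators, the letters of each
relator commute. A {\em derivation of width $L$} is a sequence of words over
$\Lambda^{\pm1}$, each of length at most $L$, in which every step inserts or
deletes a relator or a pair $u^{\sigma}u^{-\sigma}$. A {\em model} for a
generator $\zeta$ is a map $\rho$ from $\Lambda$ to a finite $2$-group $\Gamma$
that satisfies the relators and makes $\rho(\zeta)$ central and nontrivial.

\begin{claim}
\label{cl:pres}
Given a triangular presentation, a generator $\zeta$, and $L\ge1$ in unary, one
can construct in polynomial time a gate system with the following properties.
\begin{itemize}
\item[(i)] If a derivation of width $L$ leads from $\zeta$ to the empty word,
then firings lead from $(0,0)$ to $(0,1)$.
\item[(ii)] If $\zeta$ has a model, then the system has a realization.
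\end{itemize}
\end{claim}

\begin{IEEEproof}
Every variable carries a letter of $\Lambda$. For $i\in[L]$ and $u\in\Lambda$,
there are a {\em left} variable $l_{i,u}$ and a {\em right} variable $r_{i,u}$,
both with letter $u$. Order each of these two families linearly so that larger
$i$ is {\em higher}. For each position of each relator, there is also a
{\em relator} variable, which carries the letter in that position.

A left variable {\em reads} all higher left variables. A right variable reads
all higher right variables and all relator variables. A relator variable reads
the variables of all other relators. There are four kinds of gates:
\begin{itemize}
\item {\em move:} $C=\{l_{i,u},r_{i',u}\}$, for all $i,i',u$;
\item {\em write:} $C=\{l_{i,u},j\}$, for all $i,u$ and all relator variables
$j$ with letter $u$;
\item {\em clear:} $C$ is the set of variables of one relator;
\item {\em start:} $C=\{l_{1,\zeta}\}$.
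\end{itemize}
Only the start gate has $\epsilon=1$. In each gate, $T$ is the set of variables
read by members of $C$, and it is disjoint from $C$.

(i) We store a word $w_1w_2$, with a cursor between its two parts, as follows.
If the $i$th letter of $w_1$ is $u^\sigma$, then $l_{i,u}$ has value $\sigma$.
If the $i$th letter from the end of $w_2$ is $u^\sigma$, then $r_{i,u}$ has
value $-\sigma$. All other variables have value $0$.

A move gate at the tops of these two stacks shifts the cursor by one letter. A
move gate at the first free level of each stack, fired with sign $\sigma$,
inserts $u^\sigma u^{-\sigma}$ at the cursor. To insert a relator, fire write
gates with sign $+1$ for its positions in order, at successive free levels of
the left stack, and then fire its clear gate with sign $-1$. In each of these
firings, all variables that are read have value $0$. Deletions are the reversed
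sequences. Hence we can fire the start gate, which sets $\xi=1$ and stores
$\zeta$, and then follow the derivation to the empty word.

(ii) Apply Claim~\ref{cl:local} to the relator variables. Here $g_j$ is the
image under $\rho$ of the letter of $j$, and two variables are adjacent if they
belong to different relators. This gives their sets, their advances, and the map
$F$. For a left or right variable, let $W_j=\Gamma$, and let $\Pi_j$ be the
group of left multiplications. Define
$$A(y)=\prod_{j\text{ left}}y_j,\qquad
B(y)=F(y)\prod_{j\text{ right}}y_j,$$
with higher variables further to the left in each product.

For a left or right variable $j$ with letter $u$, let $\gamma$ be the product of
the factors to the left of $y_j$ in $A$ or $B$. Let $\theta_j(y)$ be left
multiplication by $\gamma^{-1}\rho(u)\gamma$. For every variable $j$, the map
$\theta_j$ now depends only on the variables that $j$ reads. Advancing a left
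variable with letter $u$ replaces $A$ by $\rho(u)A$. Advancing any other
variable with letter $u$ replaces $B$ by $\rho(u)B$.

The members of a set $C$ do not read one another, so they can be advanced one at
a time. Move and write gates multiply $A$ and $B$ on the left by the same
element, and clear gates change neither. All of these preserve $A^{-1}B$. The
start gate multiplies $A^{-1}B$ by the central involution $\rho(\zeta)$. Choose
$\chi:\Gamma\to\F$ with $\chi(\rho(\zeta)\gamma)=\chi(\gamma)+1$ for all
$\gamma$, and put $\kappa=\chi(A^{-1}B)$.
\end{IEEEproof}

\begin{claim}
\label{cl:token}
From a token jumping instance on a vertex set $\Omega$, one can construct in
polynomial time a triangular presentation, a generator $\zeta$, and an integer
$L=O(|\Omega|)$ with the following property. If $I_0$ can be turned into $I_1$,
then a derivation of width $L$ leads from $\zeta$ to the empty word. Otherwise,
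$\zeta$ has a model.
\end{claim}

\begin{IEEEproof}
For distinct $v,w\in\Omega$, let $O_{vw}$ consist of $v$, $w$, and their
neighbors. Call $Z\cup\{v\}$ and $Z\cup\{w\}$ {\em related} if
$Z\subseteq\Omega\setminus O_{vw}$. The sets related to an independent set are
exactly those obtained from it by one legal jump.

{\em The relations.}
We first use longer relations. Take generators $\zeta,e,f,h$, generators
$x_i,x_i',x_i''$ for $i\in\Omega$, and generators $t_{vw}$, all with square $1$.
For $Z\subseteq\Omega$, let $x_Z$ be the word $\prod_{i\in Z}x_i$ in a fixed
order, and define $x'_Z$ and $x''_Z$ likewise. Put $e_Z=x_Ze\,x_Z^{-1}$ and
$h_Z=x'_Zh\,(x'_Z)^{-1}$. We impose the following.
\begin{itemize}
\item[(R1)] All the $x_i$ and $x'_i$ commute, and $x''_i=x_ix'_i$. Each $x_i$
commutes with $h$, and each $x'_i$ commutes with $e$.
\item[(R2)] $f$ commutes with $h$, with each $x'_i$, and with each $t_{vw}$.
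\item[(R3)] $t_{vw}$ commutes with $x''_i$ for $i\notin O_{vw}$.
\item[(R4)] $t_{vw}\,h\,t_{vw}\,h=e_{\{v\}}e_{\{w\}}$.
\item[(R5)] $e_{I_0}fe_{I_0}=f$ and $e_{I_1}fe_{I_1}f=\zeta$.
\end{itemize}

{\em If $I_0$ can be turned into $I_1$.}
Let $Z\cap O_{vw}=\emptyset$, and write $t=t_{vw}$. By (R1), (R4), and (R3),
\begin{align*}
e_{Z\cup\{v\}}e_{Z\cup\{w\}}
&=x''_Z\,e_{\{v\}}e_{\{w\}}\,(x''_Z)^{-1}\\
&=x''_Z\,t\,h\,t\,h\,(x''_Z)^{-1}=t\,h_Z\,t\,h_Z.
\end{align*}
By (R2), every letter of the last word commutes with $f$. Therefore
$$e_{Z\cup\{v\}}\,f\,e_{Z\cup\{v\}}=e_{Z\cup\{w\}}\,f\,e_{Z\cup\{w\}},$$
and one side can be rewritten into the other through words of length
$O(|\Omega|)$. Start from $\zeta=e_{I_1}fe_{I_1}f$ and perform one such
rewriting for each jump. We reach $e_{I_0}fe_{I_0}f=1$. All words along the way
have length $O(|\Omega|)$, however many jumps there are.

{\em If $I_0$ cannot be turned into $I_1$.}
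Let $\mathcal V$ be the $\F$-space with basis $\delta_Z$, $Z\subseteq\Omega$.
Define linear maps by $\sigma_i\delta_Z=\delta_{Z\triangle\{i\}}$ and
$$\tau_{vw}\delta_Z=\begin{cases}
\delta_{Z\cup\{v\}}+\delta_{Z\cup\{w\}}&\text{if }Z\cap O_{vw}=\emptyset,\\
0&\text{otherwise.}\end{cases}$$
Let $\phi$ be the linear functional with $\phi(\delta_Z)=1$ exactly when $Z$ is
reachable from $I_1$ by jumps. Then $\phi\tau_{vw}=0$, and $\tau_{vw}$ commutes
with $\sigma_i$ for $i\notin O_{vw}$. Let the generators act on triples
$(p,q,r)\in\mathcal V\times\mathcal V\times\F$ as follows, where each map
changes only the coordinate shown:
\begin{align*}
h&:p\mapsto p+\delta_\emptyset,& x'_i&:p\mapsto\sigma_ip,\\
e&:q\mapsto q+\delta_\emptyset,& x_i&:q\mapsto\sigma_iq,\\
t_{vw}&:q\mapsto q+\tau_{vw}p,& f&:r\mapsto r+\phi(q),\\
\zeta&:r\mapsto r+1.
\end{align*}
Let $x''_i$ act as $x_ix'_i$. All these maps have square $1$, and (R1)--(R3)
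follow from the two properties of $\tau_{vw}$ above. The word $e_Z$ translates
$q$ by $\delta_Z$. Both sides of (R4) translate $q$ by
$\delta_{\{v\}}+\delta_{\{w\}}$. Finally,
$e_Zfe_Zf=\zeta^{\phi(\delta_Z)}$, which gives (R5).

Every element of the generated group has the form
$$(p,q,r)\mapsto(\sigma p+p_0,\ \sigma'q+a(p),\ r+a'(p,q)),$$
where $\sigma,\sigma'$ lie in the elementary abelian $2$-group generated by the
$\sigma_i$. The assignment of $(\sigma,\sigma')$ is a homomorphism. Its kernel
lies in the $2$-group of all maps of this form with $\sigma=\sigma'=1$. So the
generated group $\Gamma_0$ is a finite $2$-group, and $\zeta$ is central and
nontrivial in it.

{\em Making the presentation triangular.}
Introduce generators, again with square $1$, that name the following elements:
\begin{itemize}
\item the successive conjugates of $e$ inside $e_Z$, when $Z$ is a singleton,
$I_0$, or $I_1$;
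\item $t_{vw}ht_{vw}$, and the common value in (R4);
\item $e_{I_1}fe_{I_1}$.
\end{itemize}
Then (R1)--(R5) become polynomially many relators of length three and relations
of the form $aba=c$. Commutation is the case $c=b$. In each relation $aba=c$,
the elements $b$ and $c$ commute in $\Gamma_0$: they are equal, or both are
translations, or they are $f$ and $f\zeta$.

We replace each relation $aba=c$ by the gadget of \cite{Slo19}. It has seven new
generators $o_1,\dots,o_7$, their squares, and the relators
$$ao_1o_2,\ \ bo_2o_3,\ \ o_3o_4o_5,\ \ ao_5o_6,\ \ co_6o_7,\ \ o_1o_4o_7.$$
These imply the old relation by a derivation of constant width:
\begin{align*}
abac&=(o_1o_2)(o_2o_3)(o_5o_6)(o_6o_7)\\
&=o_1(o_3o_5)o_7=o_1o_4o_7=1.
\end{align*}
Each use of (R1)--(R5) can thus be carried out inside a word with $O(|\Omega|)$
additional letters. This gives the required derivation, with $L$ an absolute
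constant times $|\Omega|$.

For the model, use the $2$-group $\Gamma$ generated by $\Gamma_0\times\Gamma_0$
and an involution $s$ that exchanges the two factors. Embed $\Gamma_0$
diagonally, so that $\zeta$ remains central and nontrivial. In each gadget, put
\begin{gather*}
o_1=(a,a)s,\quad o_2=s,\quad o_3=(b,b)s,\quad o_4=(ba,ab)s,\\
o_5=(bab,a),\quad o_6=(cb,1),\quad o_7=(b,c).
\end{gather*}
Since $c=aba$ commutes with $b$, these elements have square $1$, and direct
multiplication verifies the six relators.
\end{IEEEproof}

\noindent{\bf Completing the reduction.}
Claims~\ref{cl:token}, \ref{cl:pres}, and \ref{cl:gate} turn a token jumping
instance into a block instance in polynomial time. The groups and the code are
used only in the analysis and need not be computed. The block instance has
$\Rstr=0$ if $I_0$ can be turned into $I_1$, and $\Rk>0$ otherwise.

To meet the promise, test whether $\one\in N^\beta$. If so, then $\Rl=\Rt=0$ by
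Theorem~\ref{thm:pos}. If not, then $\Rk>0$, and we output the instance of
Theorem~\ref{thm:gap}(b) instead. Since PSPACE is closed under complement, the
theorem follows. \hfill$\blacksquare$

\begin{remark}
The distinctions between zero and positive capacity in Theorems~\ref{thm:gap}
and~\ref{thm:hard} persist when the eavesdropper may tap any $z$ edges, with
$z=|\beta|$ given as part of the instance. Replace each edge outside $\beta$ by
$z+1$ parallel edges. Each such edge leaves a source, which can split its
message into $z+1$ additive shares, so any $z$ edges reveal at most $X_\beta$.
The converses still apply because $N^\beta$ and $\Phi^\beta$ are unchanged.
\end{remark}

\section{Conclusions}
\label{sec:conclude}

Without an eavesdropper, mixing source randomness gives no rate advantage, even
with non-linear codes. With one, a network may support a key only through
mixing, or only through non-linear mixing. Positive capacity can be recognized
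in polynomial time for 2-stage and binary linear codes. For general zero-error
codes, the problem is PSPACE-complete under strong secrecy and PSPACE-hard under
perfect secrecy.

We have not characterized positive capacity for general codes under perfect
secrecy. Condition (b) of Theorem~\ref{thm:pos} is sufficient for it, and
condition (c) is necessary. We do not know whether (c) is also sufficient, which
would place this problem in PSPACE. Our converse for general secure codes uses
zero-error decoding on hybrid inputs, so the case of vanishing error also
remains open. Finally, our hard instances have many terminals, and the
complexity for a fixed number of terminals is not settled here.

\end{document}
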